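\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\sh}{\operatorname{share}}

\title{On the Welfare Relevance of Attention Floors:\\
\large Approximate Recovery of Preferences with a Bounded Number of Questions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-stage model has an attention floor $k$ if the decision maker considers at least $k$ alternatives in every observed menu. When all menus are larger than the floor, the standard models reveal no comparison from rational choices. We show that the data can nevertheless determine the preference approximately, up to a bounded amount of information. An observer sees choices from $\lambda n$ uniformly random menus of size $m$, where the number $n$ of alternatives is large and $2\le k\le (m+1)/2$. She then asks $T$ pairwise questions, which are answered truthfully. In every model that contains the transitive rational shortlist method, the minimax share of misranked pairs is of exact order $\min\{1,m/(k(T+1))\}$ once $\lambda$ is a large enough constant. Without a floor it tends to one half. For fixed $m$ and any $\lambda\ge2$, the share is of order $1/(T+1)+\lambda^{-1/(m-k+1)}$, up to a logarithmic factor in $\lambda$. Thus, on random menus, the usual consistency conditions on shortlists do not improve these rates. The error vanishes with no questions at all, as $\lambda$ grows, if the floor exceeds $(m+1)/2$, or if a floor of two is combined with competition filters and suitably nested menus.
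\end{abstract}

\section{Introduction}

A decision maker (DM) who overlooks part of a menu may pass over an alternative that she likes. This makes two-stage models, in which DM maximizes over a shortlist, hard to use for welfare analysis. \citet{FN24} measure the difficulty on experimental data. Four leading models reveal at most 2\% of all pairwise comparisons, against 63\% for rational choice. The authors then add an \emph{attention floor}: every shortlist has at least two members. The share rises to between 17\% and 21\%, almost regardless of the model. They conclude that assumptions on the size of the shortlist may matter more than assumptions on how it is formed.

Six of the twenty menus in that experiment are doubletons, and at a doubleton a floor of two is full attention. This leaves open the case for which two-stage models were built, where DM may overlook something in \emph{every} observed menu. There a floor of two says only that she does not pick the worst alternative. Each observation gives a disjunction (``$x$ is better than $y$ or better than $z$''), and rational choices again reveal no comparison at all (Remark~\ref{rem:empty}). It may seem that the floor helps only where it assumes the problem away.

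In this paper we show that the floor is very informative in this case too. We measure what the data teach by what is left to be learned. An observer sees choices from $\lambda n$ uniformly random menus of size $m$, drawn from a large number $n$ of alternatives. She may then ask DM $T$ questions of the form ``$x$ or $y$?'', under conditions that ensure attention to both, and she reports a ranking. Her error is the expected share of misranked pairs, in the worst case over all behavior allowed by the model. We call a model \emph{standard} if it contains the transitive rational shortlist method. This covers all the models compared in the experiment, including the one with unrestricted shortlists.

Our first result is that \emph{the number of questions needed does not depend on the number of alternatives}. Let the floor satisfy $2\le k\le(m+1)/2$, and let $\lambda$ be large given $m$ and $T$. In every standard model the smallest attainable error is, up to absolute constants,
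\[
\min\Big\{1,\ \frac{m}{k(T+1)}\Big\}.
\]
So on the order of $m/(k\varepsilon)$ questions are necessary and sufficient for a small error $\varepsilon$. Without a floor, the number must grow linearly in $n$, even if every menu is observed. The result assumes no attributes, no functional form for utility, and no distribution for DM's mistakes.

The second result determines how many menus are needed. For the same floors and models, fixed $m$, and any $\lambda\ge2$, the error is of order
\[
\frac1{T+1}+\lambda^{-1/(m-k+1)},
\]
up to a logarithmic factor in the second term. The exponent depends only on the number $m-k$ of alternatives that DM may overlook. In both results the upper bound uses the floor alone, while the lower bound holds in the most restrictive standard model. This gives a precise version, for random menus, of the suggestion in \citet{FN24} that size matters more than mechanics.

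The third result marks the limits of that suggestion. If $k>(m+1)/2$, the error vanishes as $\lambda$ grows, without any questions. The same is true with a floor of only two, for any menu size, if shortlists are competition filters and the observed menus are suitably nested. Attention filters do not have this effect, even if every menu of size at least $m$ is observed.

\citet{MNO12} already note that a floor of two identifies preferences from all doubletons. \citet{FN23} characterize limited attention with a floor and give an algorithm for its revealed preference relation. A floor with no other restriction is an instance of the order-$k$ rationality of \citet{BCNR22}, who characterize its empirical content; see \citet{CR21} for testing with limited data more generally. \citet{AG26} reduce the indeterminacy of two-stage models by selecting among rationalizations. We keep all rationalizations and bound the uncertainty that remains. \citet{BCMT21} use a minimum choice set size to partially identify a distribution of preferences in a population, whereas we study one individual with an unrestricted preference. Our questions can be viewed as a very small welfare-relevant domain in the sense of \citet{BR09}. The results show how much is lost by discarding the choices outside it.

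In learning theory, \citet{JN11} rank with few comparisons when a low-dimensional embedding of the alternatives is known, and \citet{KMU17} learn rules that always select a fixed position in the menu. Neither structure is available here. Our leave-one-out arguments follow the tradition of \citet{HSW90}, \citet{HLW94}, and \citet{KLMZ17}. The device of sampling from a mixture before taking a union bound comes from \citet{SFBL98}.

Section~2 sets up the framework, and Section~3 states the results. Section~4 illustrates the main idea with menus of size three, and Section~5 concludes. The Appendix contains the proofs.

\section{Definitions}

Let $X$ be a set of $n$ alternatives. A \textbf{data set} $(\cB,c)$ consists of a collection $\cB$ of subsets of $X$, called menus, and a choice $c(B)\in B$ for each $B\in\cB$. A \textbf{preference} is a strict linear order on $X$. For a binary relation $\succ$, we write $\max(B,\succ)$ for the set of $x\in B$ such that no $y\in B$ satisfies $y\succ x$. Logarithms are natural.

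\paragraph{Two-Stage Models}
A \textbf{filter} $F$ assigns a nonempty shortlist $F(B)\subseteq B$ to every nonempty $B\subseteq X$. Following \citet{FN24}, a \textbf{two-stage model} $\cF$ is any collection of filters.

\begin{defn}
The \textbf{identified set} $\cP$ of $(\cB,c)$, under the model $\cF$ with \textbf{floor} $k$, is the set of preferences $\succ$ for which some $F\in\cF$ satisfies
\[
|F(B)|\ge k\quad\text{and}\quad \{c(B)\}=\max(F(B),\succ)\qquad\text{for all }B\in\cB.
\]
The data set is \textbf{rationalizable} if $\cP\neq\varnothing$. In that case the \textbf{revealed preference relation} $\succ^*$ is the intersection of the members of $\cP$.
\end{defn}

The case $k=1$ is the model without a floor.\footnote{We impose the floor at the observed menus only. Imposing it elsewhere shrinks the identified set and preserves our upper bounds. In the shortlist methods defined below, a floor of two at every doubleton would leave only rational choice.} We call $x\in B$ \textbf{ineligible} in $B$ under $\succ$ if it is among the $k-1$ worst members of $B$. A floor implies that no observed choice is ineligible.

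\paragraph{Residual Uncertainty}
Let $d(\succ,\succ')$ be the share of the $\binom n2$ pairs that $\succ$ and $\succ'$ rank differently. This is the normalized Kendall distance. If a planner who uses $\succ'$ chooses for DM from a random pair, it is the probability that she picks the worse alternative.

A \textbf{$T$-question procedure} asks for DM's ranking of at most $T$ pairs and then reports a preference $\widehat\succ$. It may randomize, and it may use the data and the earlier answers. The answers follow the true preference and do not involve the filter.

\begin{defn}
The \textbf{error} of a nonempty set of preferences $\cP$ after $T$ questions is
\[
e_T(\cP)=\min_{\text{procedures}}\ \max_{\succ\in\cP}\ \Ex\, d(\widehat\succ,\succ).
\]
We write $E_T(\cF,k,\cB)$ for the largest error of the identified set over all rationalizable choices $c$ on $\cB$, and set it to zero if there are none.
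\end{defn}

Reporting a random ranking gives an error of $1/2$.

\paragraph{Random Designs}
For $\lambda\ge2$, the \textbf{random design} consists of $\lceil\lambda n\rceil$ menus drawn independently and uniformly from the $m$-element subsets of $X$. A statement holds \textbf{with high probability} if its probability tends to one as $n\to\infty$, with $m$, $k$, $\lambda$, and $T$ fixed. The worst case in $E_T$ is taken after the menus are drawn, so the filter and the preference may depend on the design.

\subsection{Prominent Two-Stage Models}

\begin{itemize}
\item[--] \textbf{Limited Attention} \citep[LA;][]{MNO12} consists of the attention filters: $F(B\setminus\{x\})=F(B)$ whenever $x\notin F(B)$.
\item[--] \textbf{Limited Consideration} \citep[LC;][]{LMNO17} consists of the competition filters: $F(B)\cap B'\subseteq F(B')$ whenever $B'\subseteq B$.
\item[--] The \textbf{Rational Shortlist Method} \citep[RSM;][]{MM07} consists of the filters $F(B)=\max(B,\succ_0)$ with $\succ_0$ asymmetric.
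\item[--] The \textbf{Transitive Rational Shortlist Method} \citep[TRSM;][]{AK11} also requires $\succ_0$ to be transitive.
\item[--] \textbf{No Consistency} (NC) allows every filter.
\end{itemize}

We have TRSM $\subseteq$ RSM $\subseteq$ LC and TRSM $\subseteq$ LA. A model is \textbf{standard} if it contains TRSM, so all five models are standard.

\section{Welfare Relevance}

We begin with two benchmarks. Call a data set \emph{rational} if one preference is maximized at all of its menus.

\begin{remark}\label{rem:empty}
Let $\cF$ be standard, let the data set be rational, and suppose that every menu has more than $k$ members. Then $\succ^*=\varnothing$. If $k=1$, the identified set contains every preference, and $e_T(\cP)\ge 1/2-2T/n$.
\end{remark}

On such data the revealed preference relation cannot distinguish a model with a floor from a model without one. The identified sets, however, are very different.

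\subsection{The Number of Questions}

\begin{thm}\label{thm:questions}
There are absolute constants $a,A>0$ with the following property. Let $2\le k\le(m+1)/2$, $T\ge0$, and $\lambda\ge\lambda_0(m,T)$. With high probability, the random design $\cB$ satisfies
\[
a\min\Big\{1,\frac{m}{k(T+1)}\Big\}\ \le\ E_T(\cF,k,\cB)\ \le\ A\,\frac{m}{k(T+1)}
\]
for every standard model $\cF$. The upper bound holds for every two-stage model, and the lower bound holds for every $\lambda\ge2$.
\end{thm}

The questions mention at most $2T$ alternatives. All the others are ranked by means of disjunctions taken from the data. Each alternative appears in only about $\lambda m$ menus on average, and no observed menu contains another. Moreover, up to constants, the floor enters only through the share $k/m$ of the menu that DM is sure to consider. Considering two alternatives out of twenty leaves as much to be asked as considering twenty out of two hundred.

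The theorem also has a consequence that does not refer to questions.

\begin{cor}\label{cor:list}
Let $2\le k\le(m+1)/2$ and $\varepsilon\in(0,1)$, and let $\lambda$ be large enough given $m$ and $\varepsilon$. With high probability, the following holds for every two-stage model and every rationalizable data set on the random design. There is a list of at most $2^{1+4Am/(k\varepsilon)}$ rankings such that every preference in the identified set is within distance $\varepsilon$ of one of them.
\end{cor}

Thus, to any given accuracy, the floor reduces $n!$ candidate rankings to a list whose length does not depend on $n$.

\subsection{The Number of Menus}

The threshold $\lambda_0$ in Theorem~\ref{thm:questions} is very large. If the constants may depend on $m$, then a number of menus per alternative that is polynomial in $1/\varepsilon$ is enough, and we can determine the exponent.

\begin{thm}\label{thm:menus}
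Let $2\le k\le(m+1)/2$ and $j=m-k+1$. There are constants $a_m,A_m>0$, depending only on $m$, such that for every $\lambda\ge2$ and $T\ge0$, with high probability the random design $\cB$ satisfies
\[
a_m\Big(\frac1{T+1}+\lambda^{-1/j}\Big)\ \le\ E_T(\cF,k,\cB)\ \le\ A_m\bigg(\frac1{T+1}+\Big(\frac{\log^2\lambda}{\lambda}\Big)^{1/j}\bigg)
\]
for every standard model $\cF$. The upper bound holds for every two-stage model. For standard models and large $n$, the lower bound $a_m\lambda^{-1/j}$ holds for every collection of at most $\lceil\lambda n\rceil$ menus of size $m$.
\end{thm}

A small error $\varepsilon$ therefore takes on the order of $1/\varepsilon$ questions and, up to a logarithmic factor, $\varepsilon^{-(m-k+1)}$ menus per alternative. While $T$ and $\lambda$ stay bounded in $n$, a surplus of one cannot make up for a shortage of the other. Nor can a standard consistency condition, since the bounds are the same for TRSM and for NC.

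A floor is an assumption that may occasionally fail. The upper bounds tolerate this.

\begin{remark}\label{rem:robust}
The upper bounds in Theorems~\ref{thm:questions} and~\ref{thm:menus} hold for any number $N\ge\lambda n$ of random menus, even if the identified set is enlarged to all preferences under which the choice is ineligible in at most a share $1/\lambda$ of the draws.
\end{remark}

\subsection{When No Questions Are Needed}

The \textbf{nested design} is obtained by drawing $\lceil\lambda n\rceil$ sets of size $2m-2$, independently and uniformly, and observing each of them together with all its $m$-element subsets. The number of menus is still linear in $n$.

\begin{thm}\label{thm:none}
Let $m\ge3$, $2\le k\le m$, and $\lambda\ge2$.
\begin{enumerate}
\item[i.] If $k>(m+1)/2$, then with high probability the random design satisfies $E_0(\cF,k,\cB)\le16\lambda^{-1/m}$ for every two-stage model $\cF$.
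\item[ii.] With high probability the nested design satisfies $E_0(\cF,k,\cB)\le16\lambda^{-1/(2m-2)}$ for every $\cF\subseteq\mathrm{LC}$.
\item[iii.] If $k\le(m+1)/2$ and $n$ is large given $m$ and $T$, then the lower bound of Theorem~\ref{thm:questions} holds for $\mathrm{LA}$ on every collection of menus with at least $m$ members each.
\end{enumerate}
\end{thm}

Part (i) and Theorem~\ref{thm:questions} locate an exact threshold. In a standard model, random menus alone give a vanishing error, as first $n$ and then $\lambda$ grows, if and only if $k>(m+1)/2$.

Part (ii) shows that mechanics can matter when menus are nested. Competition filters without a floor leave an error of $1/2$, by Remark~\ref{rem:empty}. A floor of two by itself leaves a constant error, by part (iii). Together they leave an arbitrarily small one. This applies to LC, RSM, and TRSM, but not to LA.

\section{An Illustration}

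Let $m=3$ and $k=2$, and suppose for now that all triples are observed. The observer knows only that DM never picks the worst of three.

To see why questions are needed, divide the alternatives between two brands. Suppose DM considers only the brand that has the majority in the menu. She always makes a comparison, but never one across brands. Every way of merging the two within-brand rankings fits the data, and $T$ questions locate the merge only to an accuracy of order $1/T$.

To see why no behavior is much worse than this, fix an alternative $w$. Suppose $y$ is known to be better than $w$, and $x$ is chosen from $\{x,y,w\}$. Then $x\succ y$ or $x\succ w$, and in both cases $x\succ w$. Say that $y$ \emph{certifies} $x$. Now take any two alternatives that are better than $w$. DM does not choose $w$ from the triple they form with it, so one of the two certifies the other. Hence, \emph{in any group of alternatives better than $w$, all but at most one are certified by another member of the group}.

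The observer draws $t$ benchmarks at random and learns their order. Let $w$ be one of them and let $x$ be a new random alternative. By symmetry, the probability that $x$ is the one exception for $w$ is at most $1/t$. Summing over $w$, the data misplace $x$ among the benchmarks by at most one position on average. This has two uses. The benchmarks can be sorted one at a time, at an expected cost of at most three questions each. All other alternatives can then be ranked, with an error of order $1/t$, at no further cost.

In a random design almost none of the triples used by this argument are observed. The proofs therefore begin by imputing choices at all menus, in a way that respects the floor at almost every menu for \emph{each} preference in the identified set. They then show that the placement argument survives the errors of the imputation.

\section{Conclusion}

When attention may be limited at every observed menu, the revealed preference relation can be empty even though the preference is nearly known. With enough random menus, an attention floor leaves a number of open questions that depends on the desired accuracy and on the share of the menu considered, but not on the number of alternatives. Choices made under limited attention and a short, careful survey are thus strong complements.

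The results have limits. They are asymptotic in $n$, and the constants are too large to say anything about an experiment with ten alternatives. They bound an average over pairs and do not certify any given comparison. The imputation step solves a large zero-sum game, and we do not claim that it can be done in polynomial time. Finally, the logarithmic gap in Theorem~\ref{thm:menus} remains open.

\appendix

\section{Proofs}

Throughout, $C$ denotes an absolute constant and $C_m$ a constant that depends only on $m$. Their values may change from line to line. We take $n$ large given the other parameters. For $k\ge2$, put
\[
j=m-k+1,\qquad r=\Big\lfloor\frac{m-1}{k-1}\Big\rfloor .
\]
Then $r(k-1)<m\le(r+1)(k-1)$ and $m/(2k)\le r\le 2m/k$. The condition $k\le(m+1)/2$ is equivalent to $k\le j$, and also to $r\ge2$. A member of an $m$-set is ineligible exactly when at least $j$ members are better.

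We use the Chernoff bound $\Pr(Z<\Ex Z/2)\le e^{-\Ex Z/8}$. It holds for binomial $Z$ and, by \citet[Theorem~4]{H63}, for hypergeometric $Z$.

\subsection{Four Lemmas}

The first lemma imputes the missing choices. An \emph{$(m,k,\delta)$-rule} for a set of preferences $\cP$ assigns to every $m$-set $S\subseteq X$ a probability distribution $\gamma(\cdot\mid S)$ on $S$, with the following property. For each $\succ\,\in\cP$, if $S$ is uniform and $x$ is drawn from $\gamma(\cdot\mid S)$, then $x$ is among the $k-1$ worst members of $S$ with probability at most $\delta$.

Draw $N\ge\lambda n$ menus of size $m$, independently and uniformly. For choices $c$ on these menus, let $\cP^+(c)$ be the set of preferences under which the choice is ineligible in at most $N/\lambda$ draws. This set contains the identified set of every two-stage model with floor $k$.

\begin{lemma}\label{lem:impute}
Let $2\le k\le m$ and $\lambda\ge2$.
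\begin{enumerate}
\item[i.] With high probability, every nonempty $\cP^+(c)$ has an $(m,k,C_m\log^2\lambda/\lambda)$-rule.
\item[ii.] Let $\delta\in(0,1)$, and let $\lambda$ be large enough given $m$ and $\delta$. With high probability, every nonempty $\cP^+(c)$ has an $(r+1,2,\delta)$-rule.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L=\lceil\lambda\rceil$. Given a map $\rho:X\to\{1,\dots,L\}$, call $x$ \emph{low} in an $m$-set $S$ if at least $j$ members of $S$ have a strictly larger value of $\rho$. For a list of maps $\rho_1,\dots,\rho_M$, let $H$ be the family of $m$-sets in which every member is low under at least one map of the list. Write $\sh(H)$ for its share among all $m$-sets, and put $\pi_M=32M\log L/\lambda$.

If $\sh(H)\ge\pi_M$, the probability that fewer than $N\pi_M/2$ draws lie in $H$ is at most $e^{-N\pi_M/8}\le L^{-4Mn}$. There are $L^{Mn}$ lists of length $M$. Hence, with probability at least $1-\sum_{M\ge1}L^{-3Mn}$, every list of every length $M$ with $\sh(H)\ge\pi_M$ has at least $N\pi_M/2>MN/\lambda$ draws in $H$. Assume this event, and fix $c$.

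Call $\rho$ a \emph{grading} of $\succ$ if $\rho(x)>\rho(y)$ implies $x\succ y$. An alternative that is low under a grading is ineligible. If the list consists of gradings of $M$ members of $\cP^+(c)$, then at each draw in $H$ the choice is ineligible under one of these preferences. There are at most $MN/\lambda$ such draws. Therefore
\begin{equation}\label{eq:share}
\sh(H)<\pi_M\quad\text{for every list of $M$ gradings of members of }\cP^+(c).
\end{equation}
For $L'\le L$, the \emph{balanced $L'$-grading} of $\succ$ cuts $X$ into $L'$ intervals of size at most $\lceil n/L'\rceil$. Two distinct random alternatives have the same grade with probability at most $1/L'$.

For either part, consider the finite zero-sum game in which one player selects a choice from every set of the relevant size, the other selects $\succ\,\in\cP^+(c)$, and the loss is the share of sets at which the relevant floor is violated. By the minimax theorem, it suffices to find good choices against each distribution $\mu$ on $\cP^+(c)$. The marginals of an optimal mixed strategy then form the required rule.

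\emph{Part (i).} Use balanced $L$-gradings, and let $f(S)=\min_{x\in S}\mu(x\text{ is low in }S)$. Choose a minimizer from each $S$. When the grades in $S$ are distinct, low is the same as ineligible. So the expected loss is at most $\Ex f+\binom m2/L$, where $S$ is uniform.

Fix an integer $\ell\ge1$ and draw $M=m\ell$ preferences independently from $\mu$. If $f(S)\ge1/\ell$, then $S\notin H$ with probability at most $m(1-1/\ell)^{m\ell}\le me^{-m}\le1/2$. By \eqref{eq:share}, $\Pr(f\ge1/\ell)\le2\pi_{m\ell}=64m\ell\log L/\lambda$. Thus
\[
\Ex f\le\frac1L+\sum_{\ell=2}^{L}\Big(\frac1{\ell-1}-\frac1\ell\Big)\Pr(f\ge1/\ell)
\le\frac1L+\frac{64m\log L}{\lambda}\sum_{\ell=2}^L\frac1{\ell-1}
\le C_m\frac{\log^2\lambda}{\lambda}.
\]

\emph{Part (ii).} Fix integers $L'$ and $M$ with $\binom{r+1}2/L'\le\delta/3$ and $(r+1)(1-\delta/3)^M\le1/2$. Put $\eta=\delta/(6(r+1)(L')^M)$. Take $\lambda$ so large that $L\ge L'$ and $\pi_M\le(\eta/2)^m$, and use balanced $L'$-gradings.

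For a list of $M$ such gradings of members of $\cP^+(c)$, let $H'$ be the family of $(r+1)$-sets in which every member has the strictly lowest grade under some grading of the list. We claim that $\sh(H')\le\delta/6$. Call $(\rho_1(x),\dots,\rho_M(x))$ the \emph{type} of $x$, and call a type rare if fewer than $\eta n$ alternatives have it. At most a share $(r+1)(L')^M\eta=\delta/6$ of all $(r+1)$-sets contain a rare type. Suppose that some member of $H'$ contains none. Its $r+1$ types are distinct. Choose integers $0\le m_i\le k-1$ with $m_1+\dots+m_{r+1}=m$. Every $m$-set with $m_i$ members of the $i$th type, for each $i$, belongs to $H$: under a grading that puts the $i$th type lowest, $m-m_i\ge j$ members have a higher grade. If $\eta n\ge2m$, these sets have a share of at least $(\eta/2)^m$. This contradicts \eqref{eq:share} and proves the claim.

For an $(r+1)$-set $S$, let $f'(S)$ be the minimum over $x\in S$ of the $\mu$-probability that $x$ has the strictly lowest grade in $S$, and choose a minimizer. Draw the $M$ preferences independently from $\mu$. If $f'(S)\ge\delta/3$, then $S\in H'$ with probability at least $1/2$. By the claim, $\Pr(f'\ge\delta/3)\le\delta/3$, so $\Ex f'\le2\delta/3$. Ties add at most $\delta/3$ to the expected loss.
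\end{proof}

Given a set $W$ of benchmarks, the \emph{position} of $x\notin W$ is the number of benchmarks worse than $x$. The second lemma turns estimates of positions into a ranking.

\begin{lemma}\label{lem:rank}
Fix $\succ$, and let $W$ be a uniform $t$-subset of $X$, with $1\le t<n$. Suppose that each $x\notin W$ receives a random guess in $\{0,\dots,t\}$ of its position, with absolute error $\xi(x)$. Suppose that $\Ex\sum_{x\notin W}\xi(x)\le Dn$, where $D\ge1$. If $\widehat\succ$ orders $W$ correctly and puts every other alternative at its guessed position, then $\Ex\,d(\widehat\succ,\succ)\le52D/t$.
\end{lemma}

\begin{proof}
Set $\xi=0$ on $W$. Let $g(x,y)$ and $b(x,y)$ be the numbers of alternatives and of benchmarks that lie strictly between $x$ and $y$ under $\succ$. If the pair $\{x,y\}$ is misranked, each benchmark between them is misranked against $x$ or against $y$. So $b(x,y)\le\xi(x)+\xi(y)$, and we can name the pair so that $x\notin W$ and $b(x,y)\le2\xi(x)$.

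Let $p=t/(n-1)$. If $b(x,y)\ge p\,g(x,y)/2$, then $g(x,y)\le4\xi(x)/p$. For a given $x$, this holds for at most $8\xi(x)/p+2$ alternatives $y$. Conditional on $x\notin W$, the variable $b(x,y)$ is hypergeometric with mean $p\,g(x,y)$. So the expected number of $y$ with $b(x,y)<p\,g(x,y)/2$ is at most $2\sum_{g\ge1}e^{-pg/8}\le16/p$. The expected number of misranked pairs is therefore at most $n(8D/p+2+16/p)\le26Dn/p$. Divide by $\binom n2$.
\end{proof}

The third lemma replaces a bound on the expected number of questions by a fixed budget.

\begin{lemma}\label{lem:budget}
Let $\alpha$ and $s$ be positive integers, and let $\beta\ge1$. Suppose that for each $t\in\{1,\dots,s\}$ there is a procedure that, for every $\succ\,\in\cP$, asks at most $\alpha t$ questions in expectation and has expected error at most $\beta/t$. Then
\[
e_T(\cP)\le\frac{64\alpha\beta}{T+1}+\frac{2\beta}s\qquad\text{for all }T\ge0.
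\]
\end{lemma}

\begin{proof}
Let $\phi(T)=32\alpha\beta/(T+1)+\beta/s$. We show by induction that $e_T\le2\phi(T)$. If $T<16\alpha$, then $\phi(T)\ge1$. Otherwise let $t=\min\{s,\lfloor T/(16\alpha)\rfloor\}$, so that $\beta/t\le\phi(T)$. Run the corresponding procedure, but stop if it would need more than $T/2$ questions. By Markov's inequality this has probability at most $1/8$. In that case, run an optimal $\lfloor T/2\rfloor$-question procedure with fresh randomness. Since $\phi(\lfloor T/2\rfloor)\le2\phi(T)$, we get $e_T\le\phi(T)+e_{\lfloor T/2\rfloor}/8\le\tfrac32\phi(T)$.
\end{proof}

The last lemma gives the lower bounds. Start from a preference, cut $X$ into intervals called \emph{parts}, and group consecutive parts into \emph{tiers}. A \emph{shuffle} is a preference obtained by reordering the parts within each tier, keeping the order inside each part.

\begin{lemma}\label{lem:shuffle}
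Suppose that $\cP$ contains all shuffles. Suppose also that, whenever at most $2T$ parts are deleted, at least $Z$ pairs of remaining alternatives lie in different parts of the same tier. Then $e_T(\cP)\ge Z/(n(n-1))$.
\end{lemma}

\begin{proof}
Draw a shuffle uniformly, and condition on the procedure's randomness and on the answers. This fixes the report. The questions mention at most $2T$ parts. Exchanging two unmentioned parts of one tier preserves all the answers, so their two relative orders are equally likely. Hence at least $Z$ pairs are each misranked with conditional probability $1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:questions}}

\textbf{Upper bound.} Put $s=T+1$, and choose $\delta>0$ with $\delta(rs+1)^{r+1}\le1/s$. By Lemma~\ref{lem:impute}(ii), for large $\lambda$ and with high probability, every nonempty $\cP^+(c)$ has an $(r+1,2,\delta)$-rule $\gamma$. The observer can determine such a rule from the data. She draws an imputed choice $\widehat c(S)$ from $\gamma(\cdot\mid S)$ for each $(r+1)$-set $S$.

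Fix $t\le s$ and let $R=rt$. Independently of $\widehat c$, draw a uniform sequence $z_1,\dots,z_R$ of distinct alternatives. The first $t$ are the benchmarks. The observer \emph{locates} $z_1,\dots,z_R$ in turn: she learns exactly how each compares with all the benchmarks drawn before it.

Suppose that $z_1,\dots,z_i$ have been located, and let $x$ be another alternative. \emph{Mark} a benchmark $w$ among $z_1,\dots,z_i$ if
\[
x=\widehat c(\{x,w\}\cup Y)
\]
for some set $Y$ of $r-1$ located alternatives that are better than $w$. Guess that the position of $x$ is the number of marked benchmarks. We claim that, for every $\succ\,\in\cP^+(c)$ and for $x$ uniform among the remaining alternatives, the absolute error $\xi$ of the guess satisfies
\begin{equation}\label{eq:guess}
\Ex\,\xi\le1+R/i .
\end{equation}

Call $Q=\{z_1,\dots,z_i,x\}$ \emph{clean} if $\widehat c$ does not select the worst member of any $(r+1)$-subset of $Q$. This fails with probability at most $\delta(R+1)^{r+1}\le1/t$. As $\xi\le t$, that event contributes at most $1$ to $\Ex\,\xi$.

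Now let $Q$ be clean. No benchmark $w\succ x$ is marked, since $x$ would be the worst member of $\{x,w\}\cup Y$. It remains to count the unmarked benchmarks below $x$. Fix the index of a benchmark $w$, and condition on $Q$, $w$, and $\widehat c$. Then $x$ is uniform among the $i$ members of $Q\setminus\{w\}$. Call $y\in Q$ an \emph{exception} if $y\succ w$ and $w$ would not be marked if $y$ played the role of $x$. This property depends only on $y$, $Q$, $w$, and $\widehat c$. There are at most $r-1$ exceptions. Indeed, from a set consisting of $w$ and $r$ exceptions, $\widehat c$ would not select $w$, and $w$ would be marked for the alternative that it did select. So $x$ is an exception with probability at most $r/i$. Summing over at most $t$ benchmarks gives \eqref{eq:guess}.

To locate $z_{i+1}$, start at its guessed position, move away in steps of doubling length until the true position is bracketed, and then bisect. This always finds the true position and takes at most $C\log(2+\xi)$ questions. By \eqref{eq:guess} and Jensen's inequality, the expected total is at most
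\[
C\sum_{i=1}^{R}\log(3+R/i)\le CR=Crt,
\]
where we used $\sum_{i\le R}\log(R/i)\le R$. Finally, guess the positions of all the other alternatives with $i=R$. By \eqref{eq:guess}, Lemma~\ref{lem:rank} applies with $D=2$. Lemma~\ref{lem:budget}, with $\alpha=\lceil Cr\rceil$ and $\beta=104$, now gives $e_T(\cP^+(c))\le Cr/(T+1)$. Since $r\le2m/k$, the upper bound follows.

\medskip
\noindent\textbf{Lower bound.} It suffices to treat TRSM. Let $\lambda\ge2$ be arbitrary, and put $K=\lceil8(T+1)/r\rceil$.

A \emph{cycle} of length $\ell\ge2$ consists of distinct alternatives $x_1,\dots,x_\ell$ and distinct observed menus $B_1,\dots,B_\ell$ with $x_i,x_{i+1}\in B_i$, where $x_{\ell+1}=x_1$. There are $N\le2\lambda n$ draws, so the expected number of cycles of length $\ell$ is at most $n^\ell N^\ell(m/n)^{2\ell}\le(2\lambda m^2)^\ell$. Hence, with high probability, at most $n/4$ alternatives occur as some $x_i$ in a cycle of length at most $rK$.

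From the other alternatives form $rK$ parts, each of size $h=\lfloor3n/(4rK)\rfloor\ge n/(2rK)$. Arrange them in $K$ tiers of $r$ parts. All remaining alternatives form one \emph{top part}, in a tier of its own above the others. Fix an order inside each part. Number the parts of each of the $K$ tiers from $1$ to $r$, and let \emph{category} $i$ be the union of the parts numbered $i$. All shuffles agree within a category.

Define the choices as follows. If $B$ meets the top part, then $c(B)$ is its best member. Otherwise, since $m>r(k-1)$, some category has at least $k$ members in $B$. Let $c(B)$ be the best member of $B$ in the first such category. These choices do not depend on the shuffle.

Fix a shuffle $\succ$. For each $B\in\cB$, draw an arc from $c(B)$ to every $y\in B$ with $y\succ c(B)$. Menus that meet the top part produce no arcs. Every arc joins two different categories, so it leads to a strictly higher part, and it avoids the top part. Thus every directed path has fewer than $rK$ arcs. Let $x\succ_0y$ mean that there is a directed path from $x$ to $y$. This relation is asymmetric and transitive.

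Suppose that $x,y\in B\in\cB$ and $x\succ_0y$. Take a path $x=x_0\to\dots\to x_\ell=y$ whose arcs come from the menus $B_1,\dots,B_\ell$. These menus are distinct, because $c(B_i)=x_{i-1}$. If $B$ is not among them, it closes a cycle with $B_1,\dots,B_\ell$. If $B=B_i$ with $i>1$, it closes a cycle with $B_1,\dots,B_{i-1}$. If $B=B_1$ and $\ell>1$, it closes a cycle with $B_2,\dots,B_\ell$. Each of these cycles has length at most $rK$ and uses alternatives outside the top part, which is impossible. So $\ell=1$ and $B=B_1$.

It follows that $\max(B,\succ_0)$ consists of $c(B)$ and all worse members of $B$. This set has at least $k$ members, and its best member is $c(B)$. Hence every shuffle is in the identified set.

Deleting at most $2T\le rK/4$ parts leaves at least $K\binom r2-2T(r-1)\ge Kr(r-1)/4$ pairs of parts that share a tier. Lemma~\ref{lem:shuffle} gives
\begin{equation}\label{eq:lower}
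e_T\ge\frac{h^2Kr(r-1)}{4n^2}\ge\frac1{32K}\ge\frac1{288}\min\Big\{1,\frac r{T+1}\Big\}.
\end{equation}
Since $r\ge m/(2k)$, we may take $a=1/576$. \qed

\subsection{Proof of Theorem~\ref{thm:menus}}

\textbf{Upper bound.} By Lemma~\ref{lem:impute}(i), with high probability every nonempty $\cP^+(c)$ has an $(m,k,\delta)$-rule $\gamma$ with $\delta=C_m\log^2\lambda/\lambda$. If $\delta\ge1$ there is nothing to prove. Otherwise put $s=\lfloor\delta^{-1/j}\rfloor$. A sample of $s$ alternatives may contain many wrongly imputed choices, so we need a placement rule that tolerates them.

Let $W$ be a sorted set of $t$ benchmarks, with $1\le t\le s$, and let $x\notin W$. Put $u=t+1$ and $q=u^{-(k-2)}$. Do the following independently for every $(m-1)$-subset $Y$ of $W$. With probability $q$, draw an alternative from $\gamma(\cdot\mid Y\cup\{x\})$. If it is $x$, mark the $(k-1)$th worst member of $Y$. Guess that the position of $x$ is the number of marked benchmarks.

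\medskip
\noindent\textbf{Claim.} There is $D\ge1$, depending only on $m$, such that for every $\succ\,\in\cP^+(c)$ and uniform $(W,x)$, the expected absolute error of the guess is at most $D$.

\medskip
Condition on $Q=W\cup\{x\}$, so that $x$ is uniform among the $u$ members of $Q$. The error is at most the number of \emph{false} marks (on benchmarks better than $x$) plus the number of \emph{missing} marks (on benchmarks worse than $x$). We sum their expectations over all $x\in Q$, with $W=Q\setminus\{x\}$. For an $m$-set $S$, let $v(S)$ be the probability that $\gamma(\cdot\mid S)$ selects an ineligible member. Let $V=\sum_{S\subseteq Q}v(S)$.

A false mark made through $Y$ means that $x$ was drawn from $Y\cup\{x\}$ and has at most $k-2$ members below it there. So the expected total number of false marks is at most $qV$.

For the missing marks, fix $w\in Q$, and let $i$ be the number of members of $Q$ below $w$. The alternatives $w$ with $i<k-2$ account for at most $(k-2)u$ missing marks in total. Suppose that $i\ge k-2$. Let $\mathcal S_w$ be the family of $m$-subsets of $Q$ in which $w$ is the $(k-1)$th worst member. Each consists of $w$, of $k-2$ worse alternatives, and of $j$ better ones. Put
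\[
v_w=\sum_{S\in\mathcal S_w}v(S),\qquad \kappa_i=q\binom i{k-2}\le1,\qquad
h(x)=\sum_{S\in\mathcal S_w:\,x\in S}\gamma(x\mid S)\quad\text{for }x\succ w.
\]
The mark on $w$ is missing for $x\succ w$ with probability at most $e^{-qh(x)}$.

List the members of $Q$ above $w$ in increasing order of $h$, and call their values $h_1\le h_2\le\cdots$. For $\ell\ge j$, consider the sets in $\mathcal S_w$ whose $j$ best members are among the first $\ell$ in this list. There are $\binom i{k-2}\binom\ell j$ of them. At each, $\gamma$ selects either an ineligible member or one of those $\ell$ alternatives. Therefore
\[
\kappa_i(\ell/j)^j\le\kappa_i\binom\ell j\le qv_w+\ell qh_\ell .
\]
If $\ell>j+j(2qv_w/\kappa_i)^{1/j}$, this gives $qh_\ell\ge\kappa_i\ell^{j-1}/(2j^j)$. So the expected number of $x$ for which the mark on $w$ is missing is at most
\[
j+j\Big(\frac{2qv_w}{\kappa_i}\Big)^{1/j}+\sum_{\ell\ge1}\exp\Big(-\frac{\kappa_i\ell^{j-1}}{2j^j}\Big)
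\ \le\ C_m\big(qv_w+\kappa_i^{-1/(j-1)}\big).
\]
Here we bounded the sum by an integral, using $j\ge2$. We also used $\kappa_i\le1$ and the weighted arithmetic--geometric mean inequality, in the form $(z/\kappa)^{1/j}\le z+\kappa^{-1/(j-1)}$.

We now sum over $w$. We have $\sum_wv_w=V$, and
\[
\binom i{k-2}=\frac{k-1}{i+1}\binom{i+1}{k-1}\ge\Big(\frac{i+1}{k-1}\Big)^{k-2}.
\]
Since $k\le j$, the exponent $\theta=(k-2)/(j-1)$ is less than one. Hence
\[
\sum_{i=k-2}^{u-1}\kappa_i^{-1/(j-1)}\le C_m\sum_{i=1}^{u}(u/i)^\theta\le C_mu .
\]
Thus the expected errors, summed over $x\in Q$, total at most $C_m(u+qV)$. Finally, $Q$ is uniform and $u\le2s$, so
\[
\Ex[qV]\le q\binom um\delta\le\delta u^{j+1}\le2^ju .
\]
Dividing by $u$ proves the claim.

\medskip
For $t\le s$, draw $t$ distinct benchmarks uniformly and sort them by insertion. To insert a new benchmark, start at its guessed position and compare it with adjacent benchmarks until its true position is found. This takes at most two questions more than the error of the guess. By the claim, the expected total is at most $(D+2)t$. Then guess the positions of all other alternatives. By the claim and Lemma~\ref{lem:rank}, the expected error is at most $52D/t$. Lemma~\ref{lem:budget} gives $e_T(\cP^+(c))\le C_m(1/(T+1)+1/s)$, and $1/s\le2\delta^{1/j}$.

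\medskip
\noindent\textbf{Lower bound.} Theorem~\ref{thm:questions} already gives $E_T\ge a/(T+1)$ with high probability. The maximum of two bounds is at least their average, so it remains to prove a bound of order $\lambda^{-1/j}$ for TRSM.

Let $\cB$ be any collection of at most $2\lambda n$ menus of size $m$, and put $L=\lceil(4m^{m+1}\lambda)^{1/j}\rceil$. Color the alternatives independently and uniformly with $L$ colors. Call a menu \emph{poor} if it contains at most $k-1$ colors. This has probability at most $L^{k-1}((k-1)/L)^m\le m^mL^{-j}$. So the expected number of alternatives that lie in poor menus is at most $2\lambda nm^{m+1}L^{-j}\le n/2$. Fix a coloring for which the number is at most $n/2$.

Give each such alternative a tier of its own, and group the others into tiers by color. Every observed menu now meets at least $k$ tiers. Fix a preference $\succ^\circ$ under which the tiers are intervals, and let all parts be singletons. Put $x\succ_0y$ if $x$ and $y$ share a tier and $x\succ^\circ y$. This is a TRSM filter, and it keeps exactly one alternative from each tier that the menu meets. It satisfies the floor, and it produces the same choices under all shuffles.

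Let $n\ge8\max\{T,L\}$. After deleting at most $2T$ alternatives, at least $n/4$ remain in the at most $L$ color tiers. By convexity, they form at least $\frac n8(\frac n{4L}-1)\ge n^2/(64L)$ pairs within tiers. Lemma~\ref{lem:shuffle} gives $e_T\ge1/(64L)$, and $L\le C_m\lambda^{1/j}$. \qed

\subsection{Proof of Theorem~\ref{thm:none}}

We first show that if $d(\succ,\succ')\ge4\eta>0$, there are disjoint sets $U$ and $U'$, each of size at least $\eta n$, such that
\begin{equation}\label{eq:reverse}
x\succ y\quad\text{and}\quad y\succ'x\qquad\text{for all }x\in U,\ y\in U'.
\end{equation}
Let $U_t$ be the set of alternatives that are among the $t$ best under $\succ$ but not under $\succ'$, and define $U'_t$ symmetrically. These two sets have equal size and satisfy \eqref{eq:reverse}. The sum $\sum_{t=1}^{n-1}2|U_t|$ equals the sum of the absolute differences between the two ranks of each alternative. By \citet{DG77}, the latter is at least the number of pairs ranked differently, which is at least $2\eta n(n-1)$. So $|U_t|\ge\eta n$ for some $t$.

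Next, draw $\lceil\lambda n\rceil$ uniform sets of a fixed size $\ell\ge2$, and put $\eta=2(2/\lambda)^{1/\ell}$. Fix disjoint $U$ and $U'$ of size at least $\eta n\ge2\ell$. A draw has $\lfloor\ell/2\rfloor$ members in $U$ and $\lceil\ell/2\rceil$ members in $U'$ with probability at least $(\eta/2)^\ell=2/\lambda$. So no draw has this form with probability at most $e^{-2n}$. There are at most $3^n$ pairs $(U,U')$, so with high probability every pair has such a draw $Q$.

In parts (i) and (ii), we show that $Q$ prevents $\succ$ and $\succ'$ from both being in the identified set. Any two members of that set are then within distance $4\eta\le16\lambda^{-1/\ell}$, and the observer may report any one of them.

\medskip
\noindent\textbf{Part (i).} Take $\ell=m$. Since $k-1\ge\lceil m/2\rceil$, every member of $Q\cap U'$ is ineligible in $Q$ under $\succ$, and every member of $Q\cap U$ is ineligible under $\succ'$. So no choice from $Q$ is compatible with both preferences.

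\medskip
\noindent\textbf{Part (ii).} Take $\ell=2m-2$, so that $Q$ has $m-1$ members in each of $U$ and $U'$. By symmetry, suppose that $x=c(Q)\in U$. The menu $B=\{x\}\cup(Q\cap U')$ is observed. If $(F,\succ)$ rationalizes the data and $F$ is a competition filter, then $x\in F(Q)\cap B\subseteq F(B)$. Since $x$ is the $\succ$-best member of $B$, we get $c(B)=x$. But $x$ is the $\succ'$-worst member of $B$, so it is ineligible under $\succ'$.

\medskip
\noindent\textbf{Part (iii).} Let $K=\lceil8(T+1)/r\rceil$. Divide $X$ into $K$ tiers of $r$ parts, each part of size at least $n/(2rK)$, and define the $r$ categories as in the proof of Theorem~\ref{thm:questions}. Let $F(B)$ be the intersection of $B$ with the first category that has at least $k$ members in $B$, and let $F(B)=B$ if there is none.\footnote{This is a variant of the ``most popular category'' filter of \citet{MNO12}.} Removing an alternative outside $F(B)$ changes neither that category nor its members in $B$. So $F$ is an attention filter. Every menu with at least $m>r(k-1)$ members has such a category. Hence the floor holds, and all shuffles produce the same choices. The calculation in \eqref{eq:lower} applies with $h$ equal to the size of the smallest part. \qed

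\subsection{Proofs of Corollary~\ref{cor:list} and Remarks~\ref{rem:empty} and~\ref{rem:robust}}

\textbf{Corollary~\ref{cor:list}.} Let $T=\lfloor4Am/(k\varepsilon)\rfloor$. By Theorem~\ref{thm:questions}, some $T$-question procedure has expected error at most $\varepsilon/4$ on the identified set $\cP$. For each preference in $\cP$, its report is therefore within $\varepsilon/2$ with probability at least $1/2$. Take a maximal subset of $\cP$ whose pairwise distances exceed $\varepsilon$. For some realization of the procedure's randomness, at least half of the members of this subset are within $\varepsilon/2$ of the resulting report. That realization has at most $2^T$ possible reports, and each is within $\varepsilon/2$ of at most one member. So the subset has at most $2^{T+1}$ members. By maximality, it is the required list.

\medskip
\noindent\textbf{Remark~\ref{rem:empty}.} Suppose that the choices maximize $\succ^\circ$, and fix $y\in X$. Let $\succ$ be obtained from $\succ^\circ$ by moving $y$ to the top, and let $\succ_0=\{(x,y):x\succ^\circ y\}$. This relation is asymmetric and transitive. Its filter removes $y$ from the observed menus at which $y$ is not chosen, and it removes nothing else there. So the floor holds and the choices are reproduced. Every alternative is thus best under some preference in the identified set, and $\succ^*=\varnothing$.

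If $k=1$, take $\succ_0=\succ^\circ$. The shortlist is then $\{c(B)\}$, and every preference fits the data. Apply Lemma~\ref{lem:shuffle} with one tier, singleton parts, and $Z=\binom n2-2T(n-1)$.

\medskip
\noindent\textbf{Remark~\ref{rem:robust}.} Both upper bounds were proved for $\cP^+(c)$, and they use the design only through Lemma~\ref{lem:impute}, which allows any $N\ge\lambda n$. \qed

\end{document}
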